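# Size Bounds for Tight Linear Formulations of Startup Costs in Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knueven, Ostrowski and Watson ranked the linear formulations of startup costs in unit commitment by strength. They showed that their matching formulation attains the bound of the perfect formulation when costs are non-decreasing. We study how many inequalities this bound requires. Consider an initially online generator with $T$ periods and $S$ startup categories, which begin after $T_1<\dots<T_S<T$ periods offline. Among linear formulations that accept every non-decreasing cost vector through the objective alone, the least size attaining the bound is $\Theta(T+\sum_s(T-T_s))$, for every choice of thresholds. This is $\Theta(ST)$ when $T_S\le T/2$. We also allow the constraints to depend on the costs. Some fixed non-decreasing costs then still require $\Omega(ST)$ inequalities when $S\le\log_2T$, and $\Omega(TS^{1-\eta})$ when $S$ is at most a small power of $T$ depending on $\eta>0$. Others require $\Omega(T^{9/8}/\log T)$.

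## 1 Nomenclature

### 1.1 Indices and Sets

| | |
|---|---|
| $t\in\mathcal T$ | Periods $1,\dots,T$. |
| $s\in\mathcal S$ | Startup categories $1,\dots,S$. |
| $\mathcal C$ | A family of cost vectors $c=(c^1,\dots,c^S)$. |

### 1.2 Parameters

| | |
|---|---|
| $UT$, $DT$ | Minimum up and down times, both at least 1. |
| $T_s$ | Least offline time in category $s$, with $DT=T_1<\dots<T_S=TC<T$ and $T_{S+1}=\infty$. |
| $\ell_s$ | Greatest offline time in category $s<S$, equal to $T_{s+1}-1$. |
| $c(\ell)$ | Cost of a startup after $\ell$ periods offline, equal to $c^s$ for $T_s\le\ell<T_{s+1}$. |
| $N$ | The sum $\sum_{s\in\mathcal S}(T-T_s)$. |

### 1.3 Variables

| | |
|---|---|
| $u(t),v(t),w(t)$ | Commitment, startup and shutdown indicators. |
| $x(i,j)$, $y(i,j)$ | Arcs for the offline and the online interval $[i,j)$. |
| $V^s(t)$ | Number of startups in category $s$ up to time $t$. |
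| $W^s(t)$ | Number of shutdowns up to time $t$ whose next startup is in category $s$. |

For a sequence $X$ we write $\Delta X(t)=X(t)-X(t-1)$.

## 2 Introduction

In the unit commitment problem (UC), the cost of starting a thermal generator depends on how long it has been offline. Models of this cost are compared by the strength of their linear programming (LP) relaxation and by their size; [5] gives a recent account of this trade-off for UC.

Formulations in the commitment variables appear in [4, 10] and are strengthened in [16]. The startup type indicator formulation (STI) of [9] has size $O(ST)$. The shortest path extended formulation (EF) of [11] is perfect and has size $O(T^2)$. For concave costs, [2] describes the epigraph of the summed cost by exponentially many inequalities. Startup types are studied polyhedrally in [12, 15]. In particular, Queyranne and Wolsey [12] use a path formulation to describe the convex hull in the space of state and startup type variables.

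Knueven, Ostrowski and Watson [8] introduced the matching formulation (Match), which has $O((TC-DT)T)$ arc variables. For non-decreasing costs they proved that the LP values satisfy

$$z_{1bin}\le z_{1bin^*}\le z_{3bin}=z_{STI}\le z_{Match}=z_{EF}.$$

This result ranks six particular formulations. It leaves open whether a much smaller one could also reach $z_{EF}$.

In this paper we compare against all linear formulations. When the costs enter only the objective, as they do in STI, Match and EF, we find the least size that reaches $z_{EF}$ for all non-decreasing costs, up to an absolute constant. We also prove lower bounds, for restricted ranges of $S$, when the constraints may be designed for a single cost vector.

The upper bound is a short argument. It applies, one category at a time, the cumulative variables that [12] introduced for bounded up and down times. The main contribution is the lower bounds. They do not follow from a dimension count, since only the $T$ commitment variables and the total cost need to be represented correctly. We know of no earlier superlinear lower bound for this problem.

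Section 3 fixes the base model, and Section 4 defines the formulations. Section 5 states the three theorems and proves the upper bound. Sections 6 and 7 discuss and summarize the results. The lower bounds are proved in the supplement that follows the references.

## 3 Unit Commitment Formulation

We use the UC model of [8, Section 3]. It minimizes production and startup costs subject to demand, reserve, capacity and ramping constraints. These involve the status of a generator only through $(u,v,w)\in[0,1]^{3T}$, which satisfies

$$u(t)-u(t-1)=v(t)-w(t)\qquad\forall t\in\mathcal T,\tag{1a}$$

$$\sum_{i=t-UT+1}^{t}v(i)\le u(t)\qquad\forall t\in\mathcal T,\tag{1b}$$

$$\sum_{i=t-DT+1}^{t}w(i)\le 1-u(t)\qquad\forall t\in\mathcal T.\tag{1c}$$

Throughout, the generator is initially on and free to shut down. We encode this by setting $u(0)=1$ and $v(t_0)=1$ for $t_0=1-UT$. All other values of $v$ and $w$ at times $t\le0$ are zero.

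A *schedule* is a binary solution of (1). Its startup cost is the sum of $c(j-i)$ over its shutdowns $i$ that are followed by a next startup $j\le T$. Every solution of (1) is a convex combination of schedules [13].

The lower bounds use only *unit-capacity instances*. These have $G$ identical generators whose minimum output, maximum output, and startup and shutdown limits all equal 1. There are no production costs, reserves or renewables. The power constraints then reduce to $\sum_g u_g(t)=D(t)$, where $D$ is the demand.

## 4 Startup Cost Formulations

### 4.1 Formulations from the Literature

EF is a flow on an acyclic network. The network has nodes $\mathrm{on}_t$ for $t\in\{t_0\}\cup\mathcal T$, nodes $\mathrm{off}_t$ for $t\in\mathcal T$, and a sink. Its arcs are:

- $y(i,j)$ from $\mathrm{on}_i$ to $\mathrm{off}_j$, when $j-i\ge UT$;
- $x(i,j)$ from $\mathrm{off}_i$ to $\mathrm{on}_j$, when $j-i\ge DT$, with cost $c(j-i)$;
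- one arc from every other node to the sink.

One unit is sent from $\mathrm{on}_{t_0}$ to the sink. The flows through $\mathrm{on}_t$ and $\mathrm{off}_t$ are $v(t)$ and $w(t)$. Paths correspond to schedules, so EF describes the convex hull of the schedules together with their costs.

Match adds to (1) only the arcs $x(i,j)$ with $j-i<TC$, and charges unmatched startups as cold. STI adds one indicator for each category and period.

### 4.2 Queue Formulation (Queue)

For each $s$, we use variables $W^s(t)$ for $1\le t\le T-T_s$ and $V^s(t)$ for $T_s<t\le T$. Both sequences are zero before these ranges, and $W^s$ is constant after its range. Along with (1), we impose the following for all $s\in\mathcal S$ and $t\in\mathcal T$:

$$\Delta V^s(t)\ge0,\qquad \Delta W^s(t)\ge0,\tag{2a}$$

$$W^s(t-T_{s+1}+1)\le V^s(t)\le W^s(t-T_s),\tag{2b}$$

$$V^s(T)=W^s(T),\tag{2c}$$

$$\sum_{s}\Delta V^s(t)=v(t),\qquad\sum_s\Delta W^s(t)\le w(t).\tag{2d}$$

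The startup cost is $\sum_sc^sV^s(T)$. There are $2N$ new variables and at most $4N+T$ nontrivial new inequalities.

### 4.3 General Formulations

Fix $T$, $UT$ and the thresholds $T_s$. A *formulation for $\mathcal C$* consists of:

- a polyhedron $Q$ whose coordinates include $(u,v,w)$ and whose points satisfy (1);
- an affine cost function $\Gamma_c$ on $Q$ for each $c\in\mathcal C$;
- for each schedule $\sigma$, a point $q_\sigma\in Q$ extending $\sigma$, such that $\Gamma_c(q_\sigma)$ is the startup cost of $\sigma$ for every $c\in\mathcal C$.

Its *size* is the number of inequalities describing $Q$, including bounds on variables. Variables and equations are not counted.

Let $z_Q$ be the LP value when each generator is modeled by $Q$ and $\Gamma_c$. The formulation is *$\varepsilon$-tight* if $z_{EF}\le(1+\varepsilon)z_Q$ on every feasible unit-capacity instance with costs in $\mathcal C$. It is *tight* if it is $0$-tight.

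Let $\mathcal C^{\uparrow}$ be the family of all nonnegative, non-decreasing cost vectors. STI, Match, EF and Queue are formulations for $\mathcal C^\uparrow$. Taking $\mathcal C=\{c\}$ allows the constraints to depend on $c$ in any way, as they do in 1-bin, 1-bin\* and 3-bin.

## 5 Size of Tight Startup Cost Formulations

We begin with the upper bound, which rests on first-in, first-out matching.

**Lemma 1.** *Let $X,Y$ be non-decreasing sequences on the integers $t\le T$ that vanish for all sufficiently small $t$. Let $0\le a\le b\le\infty$, and suppose that $X(t-b)\le Y(t)\le X(t-a)$ for all $t\le T$. Then there are $x(i,j)\ge0$, vanishing unless $a\le j-i\le b$, such that*

$$\sum_ix(i,j)=\Delta Y(j),\qquad\sum_jx(i,j)\le\Delta X(i).$$

*The last inequalities are equations if $X(T)=Y(T)$.*

*Proof.* Let $x(i,j)$ be the length of $(X(i-1),X(i)]\cap(Y(j-1),Y(j)]$. The sums are as claimed because $Y(T)\le X(T)$. Suppose $x(i,j)>0$. Then $X(i-1)<Y(j)\le X(j-a)$, so $j-i\ge a$. Also $X(j-1-b)\le Y(j-1)<X(i)$, so $j-i\le b$. □

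**Theorem 1.** *Queue is a perfect formulation of size $O(T+N)$. For arbitrary startup costs, $z_{Queue}=z_{EF}$ on every UC instance.*

*Proof.* Each schedule extends to an integer point of Queue, with the correct cost, by giving $V^s$ and $W^s$ their meanings from Section 1.3. We show that every feasible point is a convex combination of these points.

By (2a)–(2c), Lemma 1 applies to $(X,Y,a,b)=(W^s,V^s,T_s,T_{s+1}-1)$. It gives a flow $x^s$ on the arcs of category $s$, with marginals $\Delta W^s$ and $\Delta V^s$. Put $x=\sum_sx^s$.

Next let $V(t)=\sum_{i\le t}v(i)$ and $W(t)=\sum_{i\le t}w(i)$. Then $u=V-W$ on $\mathcal T$, and (1b) reads $W(t)\le V(t-UT)$. Lemma 1 applied to $(V,W,UT,\infty)$ gives a flow $y$.

By (2d), for $t\in\mathcal T$, node $\mathrm{on}_t$ receives $v(t)$ and sends at most $v(t)$. Likewise $\mathrm{off}_t$ receives $w(t)$ and sends at most $w(t)$. The source sends at most 1. Routing all remainders to the sink gives a unit flow in EF.

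The given point is the image of this flow under the affine map that reads $(u,v,w)$ from the nodes and $(V^s,W^s)$ from the arcs of category $s$. This map takes each path to the integer point of its schedule. Decomposing the flow into paths proves the claim. Hence Queue and EF have the same image in the space of $(u,v,w)$ and cost. □

Our main result is that this size cannot be improved, even approximately.

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. For all $T$, $UT$, thresholds $T_1<\dots<T_S<T$ and $\varepsilon\ge0$, every $\varepsilon$-tight formulation for $\mathcal C^\uparrow$ has size at least*

$$\kappa\Big(T+\sum_{s:\ \varepsilon T_s\le1/36}(T-T_s)\Big).$$

*In particular, the least size of a tight formulation for $\mathcal C^\uparrow$ is $\Theta(T+N)$.*

For smaller $S$, the lower bound largely persists when the costs are known in advance.

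**Theorem 3.** *Let $S\ge2$ and $DT=1$, and let $UT$ be arbitrary. In each case below, there are thresholds and one vector $c\in\mathcal C^\uparrow$ such that every tight formulation for $\{c\}$ has at least the stated size.*

*(a) If $T\ge2^S$, the size is at least $\kappa'ST$, where $\kappa'>0$ is absolute.*

*(b) If $h\ge4$ is an integer and $T\ge2(2S)^h$, the size is at least $\kappa_hTS^{1-2/h}/\log S$, where $\kappa_h>0$ depends only on $h$.*

Taking $h>2/\eta$ in (b) gives $\Omega(TS^{1-\eta})$ whenever $S\le T^{1/(3h)}$. Taking $h=4$ and $S$ as large as permitted gives $\Omega(T^{9/8}/\log T)$. Theorems 2 and 3 are proved in the supplement. Table 1 compares the formulations.

**Table 1:** Size and strength when $TC\le T/2$.

| Formulation | Size | Attains $z_{EF}$ for |
|---|---|---|
| STI | $O(ST)$ | not all non-decreasing costs |
| Match | $O((TC-DT+1)T)$ | non-decreasing costs |
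| EF | $O(T^2)$ | all costs |
| Queue | $O(ST)$ | all costs |
| Any tight formulation for $\mathcal C^\uparrow$ | $\Omega(ST)$ | non-decreasing costs |

## 6 Discussion

Theorem 2 identifies when the known formulations have the best possible order of size for $\mathcal C^\uparrow$. If every offline time from $DT$ to $TC$ has its own category, Match has size $O(T+N)$ and is optimal. If, moreover, $TC-DT$ is a constant fraction of $T$, the quadratic size of EF is optimal too. With few categories and a long cooling time, Queue is smaller than Match by a factor of order $(TC-DT)/S$.

Accepting a small gap gives limited savings. With $DT=1$, one category per period and $TC\le T/2$, an $\varepsilon$-tight formulation for $\mathcal C^\uparrow$ still has size $\Omega(T\min\{TC,1/\varepsilon\})$.

The lower bounds are asymptotic. Our value of $\kappa$ is below $10^{-100}$, and we have not tried to optimize it. The bounds do not address concave cost curves, cutting plane methods or solution times, and we report no experiments. We also leave open whether a single cost vector can force size $(ST)^{1-o(1)}$ when $S$ is comparable to $T$.

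## 7 Conclusions

The top of the hierarchy in [8] is attained with $O(T+N)$ inequalities, with no monotonicity assumption. No linear formulation that accepts all non-decreasing costs through its objective can improve on this by more than a constant factor. Even with constraints tailored to the costs, some non-decreasing costs admit no tight linear formulation of size $T^{1+o(1)}$.

---

# Supplement

## A From Tightness to Nonnegative Rank

The nonnegative rank $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$. We use the factorization argument of Yannakakis [17], in the approximate form of [3].

Let $Q$ have size $r$. By Farkas' lemma, an affine function that is nonnegative on $Q$ agrees on $Q$ with a nonnegative combination of the $r$ slacks and the constant 1. So any matrix of values of such functions at points of $Q$ has nonnegative rank at most $r+1$.

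For example, evaluate the functions $1-u(t)$ at the $T$ schedules that shut down once and never restart. This gives a nonsingular triangular matrix, so every formulation satisfies

$$r+1\ge T.\tag{3}$$

An *arc* is a pair $(i,j)\in\mathcal T^2$ with $j-i\ge DT$. For $c\in\mathcal C$ and $\pi:\mathcal T\to\mathbb R$, put

$$\bar c(i,j)=c(j-i)+\pi(j)-\pi(i).$$

Call $(c,\pi)$ *admissible* if $\bar c\ge0$ on all arcs.

**Lemma 2.** *Suppose $\mathcal C$ has an $\varepsilon$-tight formulation of size $r$. Consider a matrix whose rows are admissible pairs, whose columns are arcs, and whose entries are $\bar c(i,j)+\varepsilon c(j-i)$. Its nonnegative rank is at most $r+1$.*

*Proof.* Fix an admissible pair. Subtracting a constant from $\pi$, we may assume $\pi\le0$. Put $\Lambda(u)=\sum_t\pi(t)(u(t)-u(t-1))$.

For a schedule, $\Lambda(u)$ plus the startup cost is the sum of $\bar c$ over its completed offline intervals, plus $-\pi(i)$ if it ends with a shutdown at $i$. This quantity is nonnegative. We claim that

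$$\Lambda(u)+(1+\varepsilon)\Gamma_c(q)\ge0\qquad\text{for all }q=(u,\dots)\in Q.\tag{4}$$

Suppose $q$ violates (4). Its vector $u$ is a convex combination of schedules. Mix $q$ with a small multiple of a suitable convex combination of the points $q_\sigma$. In this way we can make all the weights rational while keeping the violation. Let $G$ be a common denominator of the weights.

The unit-capacity instance with $G$ generators and demand $Gu$ then has an integer solution. Giving every generator the point $q$ shows that $z_Q\le G\Gamma_c(q)$. In EF, generator $g$ pays at least $-\Lambda(u_g)$. Summing over $g$ gives

$$z_{EF}\ge-G\Lambda(u)>(1+\varepsilon)G\Gamma_c(q)\ge(1+\varepsilon)z_Q,$$

a contradiction. This proves (4).

Finally, evaluate (4) at $q_\sigma$, where $\sigma$ is offline exactly on $[i,j)$. The value is $\bar c(i,j)+\varepsilon c(j-i)$. □

## B Proof of Theorem 2

### B.1 A lower bound for additive triples

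For a pair $e=(i,j)$ with $1\le i<j\le T$, define three labels

$$\lambda_1(e)=i,\qquad\lambda_2(e)=j,\qquad\lambda_3(e)=j-i.$$

Any two labels determine $e$. Call a triple $A=(A^1,A^2,A^3)$ of subsets of $\mathcal T$ *free* if no pair $e$ has $\lambda_a(e)\in A^a$ for all three $a$. For a free triple, put

$$M_0(A,e)=2-\sum_{a=1}^3\mathbf 1[\lambda_a(e)\in A^a]\ \ge0.$$

The matrix $M_0$ has rank $O(T)$. The next lemma shows that its nonnegative rank is proportional to its number of columns, whichever columns are kept.

**Lemma 3.** *There is an absolute constant $K$ with the following property. Let $E$ be any set of pairs. Let $M$ have rows indexed by the free triples and columns indexed by $E$, with $M_0\le M\le M_0+1/18$ entrywise. Then $\operatorname{rk}_+M\ge|E|/K$.*

The proof uses the hyperplane separation method, due to Fiorini and presented in [14]. Its building block is Erdős's random dilation of the middle third of the circle [6]. We arrange these dilations so that each $A^a$ is a union of ten independent sets.

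*Proof.* **A random free triple.** For every $p\in\{1,\dots,10\}^3$, choose $\theta_p,\phi^1_p,\phi^2_p$ independently and uniformly in $\mathbb R/\mathbb Z$. Set $\phi^3_p=\phi^2_p-\phi^1_p$. With $J=(1/3,2/3)$, define

$$A^a_l=\{t\in\mathcal T:\ \theta_pt+\phi^a_p\in J\text{ for all }p\text{ with }p_a=l\},\qquad A^a=\bigcup_{l=1}^{10}A^a_l.$$

This triple is free. Suppose that $i\in A^1_{l_1}$, $j\in A^2_{l_2}$ and $j-i\in A^3_{l_3}$, and take $p=(l_1,l_2,l_3)$. Then

$$(\theta_pi+\phi^1_p)+(\theta_p(j-i)+\phi^3_p)=\theta_pj+\phi^2_p.$$

This is impossible, because no sum of two elements of $J$ lies in $J$.

Let $\delta=3^{-100}$. We use three properties.

(i) For fixed $a$, the ten sets $A^a_l$ are independent, since they use disjoint sets of indices $p$.

(ii) For fixed $a$ and $l$, the events $t\in A^a_l$ have probability $\delta$ and are pairwise independent. Indeed, for $t\ne t'$ the pair $(\theta_pt+\phi_p^a,\theta_pt'+\phi_p^a)$ is uniform on $(\mathbb R/\mathbb Z)^2$.

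(iii) For $a\ne b$ and fixed $t,t'$, the memberships of $t$ in the sets $A^a_l$ are independent of those of $t'$ in the sets $A^b_l$. Indeed, given $\theta$, the vectors $\phi^a$ and $\phi^b$ are independent and uniform.

**A test function.** Define

$$f_a(e)=\frac1{10\delta}\sum_{l=1}^{10}\mathbf 1[\lambda_a(e)\in A^a_l],\qquad\psi(e)=\frac53-f_1(e)-f_2(e)-f_3(e).$$

Let $\gamma=\Pr[t\in A^a]$, which does not depend on $t$ or $a$. Then $\mathbb E M_0=2-3\gamma$. Each $f_a$ has mean 1 and vanishes unless $\lambda_a(e)\in A^a$. By (iii), $\mathbb E[f_aM_0]=1-2\gamma$. Hence $\mathbb E[\psi M_0]=1/3+\gamma$.

Replacing $M_0$ by $M$ loses at most $\mathbb E[f_1+f_2+f_3]/18=1/6$. Therefore

$$\mathbb E[\psi(e)M(A,e)]\ge1/6\qquad\forall e\in E.\tag{5}$$

**A bound for every set of columns.** We claim that

$$\mathbb E\Big[\max\Big\{0,\sum_{e\in F}\psi(e)\Big\}\Big]\le K_0:=2\cdot10^{11}\delta^{-2}\qquad\forall F\subseteq E.\tag{6}$$

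Let $n=|F|\ge1$. Call $t$ *$a$-heavy* if more than $10\sqrt n$ members of $F$ have $\lambda_a(e)=t$. For each $a$ there are at most $\sqrt n/10$ heavy values. Since two labels determine a pair, at most $3n/100$ members of $F$ have two or more heavy labels. Let $F_a$ consist of the members whose $a$-th label is not $a$-heavy. Then

$$|F_1|+|F_2|+|F_3|\ge1.94\,n.$$

Put $Z_{a,l}=\delta^{-1}|\{e\in F_a:\lambda_a(e)\in A^a_l\}|$. By (ii), it has mean $|F_a|$ and variance at most $10n^{3/2}/\delta$. Call $(a,l)$ *deficient* if $Z_{a,l}<|F_a|-n/50$. By Chebyshev's inequality, this has probability at most $25000/(\delta\sqrt n)$.

By (i), the probability that some $a$ has two deficient indices is at most

$$3\binom{10}2\frac{25000^2}{\delta^2n}\le\frac{10^{11}}{\delta^2n}.$$

Outside this event, each $a$ has nine indices that are not deficient. Since all $Z_{a,l}$ are nonnegative,

$$\sum_{e\in F}\sum_af_a(e)\ge\frac1{10}\sum_{a,l}Z_{a,l}\ge0.9\,(1.94-0.06)\,n>\frac53n,$$

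and so $\sum_{e\in F}\psi(e)<0$. This sum never exceeds $5n/3$, which proves (6).

**Conclusion.** Write $M(A,e)=\sum_{k=1}^R\alpha_k(A)\beta_k(e)$ with nonnegative factors and $R=\operatorname{rk}_+M$. Scale so that $\max_e\beta_k(e)=1$. Then $\alpha_k\le\max M<3$, and $\beta_k$ is a convex combination of indicator vectors of subsets of $E$. By (5) and (6),

$$\frac{|E|}6\le\sum_{k=1}^R\mathbb E\Big[\alpha_k(A)\sum_{e\in E}\beta_k(e)\psi(e)\Big]\le3K_0R.$$

So $K=18K_0$ suffices. □

### B.2 Realizing the matrix with non-decreasing costs

Let $S'$ be the largest index with $\varepsilon T_{S'}\le1/36$. If there is no such index, or if $S'=1$, the theorem follows from (3). Assume $S'\ge2$, and put $N'=\sum_{s\le S'}(T-T_s)$ and $P=2T_{S'}$.

Choose a partition $\mathcal T=\mathcal T_-\cup\mathcal T_+$ and an offset $o\in\{0,\dots,P-1\}$. Let $\rho(t)=(t+o)\bmod P$. For $i<j$ we have

$$\rho(j)-\rho(i)\le\min\{j-i,\,P-1\}.$$

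Let $E$ consist of the arcs $(i,j)\in\mathcal T_-\times\mathcal T_+$ with $\rho(j)-\rho(i)=j-i=\ell_s$ for some $s<S'$. For a uniformly random partition and offset, each arc of length $\ell_s$ lies in $E$ with probability at least $1/8$. We can therefore fix them so that

$$|E|\ge\frac18\sum_{s<S'}(T-\ell_s)\ge\frac{N'-T}8.$$

For a free triple $A$, define

$$\chi(t)=\begin{cases}\mathbf 1[t\in A^1]&t\in\mathcal T_-,\\-\mathbf 1[t\in A^2]&t\in\mathcal T_+,\end{cases}\qquad c^s=\begin{cases}\ell_s+2-\mathbf 1[\ell_s\in A^3]&s<S',\\P+2&s\ge S'.\end{cases}$$

Then $c\in\mathcal C^\uparrow$. We always have $\chi(j)-\chi(i)\ge-2$, and this difference is at least $-1$ unless $(i,j)\in\mathcal T_-\times\mathcal T_+$. Together with freeness, this gives

$$2-\mathbf 1[j-i\in A^3]+\chi(j)-\chi(i)\ge0\qquad\text{for all }i<j.\tag{7}$$

On $\mathcal T_-\times\mathcal T_+$, the left side of (7) equals $M_0$.

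Take $\pi=\chi-\rho$, and consider an arc $(i,j)$ in category $s$.

- If $s\ge S'$, then $\bar c(i,j)\ge(P+2)-(P-1)-2>0$.
- If $s<S'$ and $j-i<\ell_s$, then $\bar c(i,j)\ge(\ell_s+1)-(\ell_s-1)-2=0$.
- If $s<S'$ and $j-i=\ell_s$, then $\bar c(i,j)$ is at least the left side of (7), with equality on $E$.

Thus $(c,\pi)$ is admissible, and $\bar c=M_0$ on $E$. On $E$ we also have

$$0\le\varepsilon c(j-i)\le\varepsilon(T_{S'}+1)\le1/18.$$

Lemmas 2 and 3 give $r+1\ge(N'-T)/(8K)$. With (3), this yields

$$T+N'\le(8K+2)(r+1)\le(16K+4)\,r.$$

This is the claimed bound. Its case $\varepsilon=0$, together with Theorem 1, gives the last sentence of Theorem 2. □

## C Proof of Theorem 3

### C.1 Geometric thresholds

For part (a), we let the potential $\pi$ carry the variation that the costs carried in Section B.2. Take

$$\ell_s=2^{s-1}\quad(s<S),\qquad c^s=S2^s+3\quad(s\le S).$$

Let $P=2^{S-1}$ and $\rho(t)=t\bmod P$. Let $b_s(t)$ be the binary digit of $t$ with place value $\ell_s$. Given a partition of $\mathcal T$ and a free triple $A$, define $\chi$ as before and put

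$$\omega(t)=-\sum_{s<S}\big(1+\mathbf 1[\ell_s\in A^3]\big)\,b_s(t),\qquad\pi=\chi+\omega-2S\rho.$$

Note that $-2(S-1)\le\omega\le0$. Consider an arc $(i,j)$ in category $s$.

- Suppose $s=S$ or $j-i<\ell_s$. Then $\rho(j)-\rho(i)\le2^{s-1}-1$, so $\bar c(i,j)\ge2S+3-2(S-1)-2>0$.
- Suppose $j-i=\ell_s$ and $b_s(i)=1$. Adding $\ell_s$ to $i$ clears at least one digit counted by $\omega$ and sets at most one. Hence $\omega(j)-\omega(i)\ge-1$, and $\bar c(i,j)\ge3-1-2=0$.
- Suppose $j-i=\ell_s$ and $b_s(i)=0$. There is no carry, and $\bar c(i,j)$ equals the left side of (7).

So $(c,\pi)$ is admissible for every $A$, with the same $c$.

For each $s<S$, the number of arcs of the third kind is at least $(T+1-\ell_s)/2-1\ge T/4$. Some partition places a quarter of all such arcs in $\mathcal T_-\times\mathcal T_+$, where $\bar c=M_0$. Lemmas 2 and 3 give $r+1\ge(S-1)T/(16K)$. □

### C.2 Thresholds with distinct sums

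A set of integers is a *$B_h$ set* if equal sums of $h$ of its elements, with repetition allowed, have the same multiset of terms. The same then holds for fewer than $h$ terms. For each prime $q$, there is a $B_h$ set of $q$ integers in $[1,q^h]$ [1].

Put $d=S-1$. By Bertrand's postulate, there is a $B_h$ set $\{\ell_1<\dots<\ell_d\}\subseteq[1,T/2]$. Use it to define the thresholds, and set

$$c^s=\ell_s+1\quad(s<S),\qquad c^S=T+1.$$

By (3), we may assume that $d$ is sufficiently large in terms of $h$.

Given a partition $\mathcal T=\mathcal T_-\cup\mathcal T_+$, let $H$ be the bipartite graph whose edges are the arcs $(i,j)\in\mathcal T_-\times\mathcal T_+$ with $j-i\in\{\ell_1,\dots,\ell_d\}$. Its maximum degree is at most $d$. Choose the partition so that its edge set $E$ satisfies $|E|\ge dT/8$.

For an independent set $I$ of $H$, let $\chi=\mathbf 1_I$ on $\mathcal T_-$ and $\chi=-\mathbf 1_I$ on $\mathcal T_+$. Put $\pi(t)=\chi(t)-t$. On $E$,

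$$\bar c(i,j)=1-\mathbf 1_I(i)-\mathbf 1_I(j)\ge0.\tag{8}$$

On the other arcs of length $\ell_s$, we have $\bar c=1+\chi(j)-\chi(i)\ge0$. On all remaining arcs, $c(j-i)-(j-i)\ge2$, so again $\bar c\ge0$. By Lemma 2, the matrix (8) is a sum of at most $r+1$ nonnegative rank-one matrices.

We now use a rectangle covering argument, as is done for edge polytopes in [7]. For each rank-one term, let $U$ be the union of the edges in its column support. If $I$ is in its row support, then $I\cap U=\emptyset$, because (8) vanishes whenever $I$ meets the edge. We obtain a family $\mathcal U$ of at most $r+1$ vertex sets with the following property:

(∗) For each edge $e$ and each independent set $I$ disjoint from $e$, some $U\in\mathcal U$ contains $e$ and is disjoint from $I$.

Set

$$L=\ln^2d,\qquad m=dL,\qquad g=2h(2m)^{1/h}.$$

Write $\|U\|$ for the number of edges inside $U$, and $\mathcal N(\cdot)$ for neighborhoods in $H$.

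**Lemma 4.** *(i) Two distinct vertices of $H$ have at most one common neighbor, and are joined by at most two paths of length three. (ii) If $|U|\le2m$, then $\|U\|\le g|U|$.*

*Proof.* Label each edge $(i,j)$ by $j-i$. A walk alternately adds and subtracts its labels, and is determined by its start and its label sequence.

Take two walks of the same length, at most $h$, with the same start and end. Suppose that in the first walk no label occurs in both an odd and an even position. The odd labels of the first walk and the even labels of the second have the same sum as the remaining labels. By the $B_h$ property, the two walks have the same multiset of odd labels and the same multiset of even labels. Lengths two and three give (i).

If (ii) fails, then $U$ contains a subgraph of minimum degree greater than $g$. From one of its vertices, this subgraph has more than $(g-h)^h\ge2mh^h$ walks of length $h$ with distinct labels. At most $h!\le h^h$ of them share an endpoint. Hence $|U|>2m$, a contradiction. □

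**Lemma 5.** *For $d$ sufficiently large in terms of $h$, every family $\mathcal U$ satisfying (∗) has at least $|E|/(1000g^2)$ members.*

*Proof.* Suppose not. Since $\sum_{e\in E}\sum_{U\supseteq e}1/\|U\|\le|\mathcal U|$, some edge $e$ satisfies

$$\sum_{U\in\mathcal U:\ U\supseteq e}\frac1{\|U\|}<\frac1{1000g^2}.\tag{9}$$

From now on, $U$ ranges over the members of $\mathcal U$ containing $e$. Each has $\|U\|>1000g^2$. We construct an independent set that avoids $e$ and meets every $U$, contradicting (∗). Call $U$ *small* if $|U|\le m$, and *large* otherwise.

**Spread subsets of small sets.** Let $U$ be small. Start with $R=U\setminus e$ and $Z=\emptyset$. While some $z\notin U$ has more than $|R|/L$ neighbors in $R$, add $z$ to $Z$ and delete those neighbors from $R$. Each step shrinks $R$ by a factor of at least $1-1/L$, so $|Z|\le L\ln m+1\le g$. The final set $R_U$ satisfies

$$|\mathcal N(z)\cap R_U|\le|R_U|/L\qquad\forall z\notin U.\tag{10}$$

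We count the edges inside $U$ using Lemma 4.

- An edge between two deleted vertices is the middle of a path of length three between two vertices of $Z$. There are at most $|Z|^2$ such edges.
- Each vertex of $R_U\cup e$ has at most $|Z|$ deleted neighbors.
- The set $R_U\cup e$ spans at most $g(|R_U|+2)$ edges.

Hence $\|U\|\le g^2+2g(|R_U|+2)$, which gives $|R_U|\ge\|U\|/(3g)$. By (9),

$$\sum_{U\text{ small}}\frac1{|R_U|}\le\frac3{1000g}.\tag{11}$$

Since small sets have $\|U\|\le dm$, (9) also shows that there are at most $dm$ of them.

**Meeting the large sets.** Mark each vertex outside $e$ independently with probability $p=1/(100d)$. Let $I_0$ be the independent set of marked vertices with no marked neighbor.

For a large $U$, choose $U'\subseteq U\setminus e$ on one side of $H$ with $|U'|\ge|U|/3$. For $z$ on the other side, let $n_z=|\mathcal N(z)\cap U'|$, and let $\xi_z$ indicate that $z$ is marked. At least $|U'|-\sum_z\xi_zn_z$ vertices of $U'$ have no marked neighbor.

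Condition on the $\xi_z$, and use $n_z\le d$ and $\sum_zn_z\le d|U'|$. This gives

$$\Pr[I_0\cap U=\emptyset]\le\mathbb E\exp\Big(-p|U'|+p\sum_z\xi_zn_z\Big)\le\exp\big(-p|U'|+2p^2d|U'|\big)\le\exp\Big(-\frac{|U|}{600d}\Big).$$

By (9) and $\|U\|\le d|U|$, the sum of these probabilities over all large $U$ is at most

$$\sup_{n>m}\ dn\exp\Big(-\frac n{600d}\Big),$$

which tends to zero as $d\to\infty$.

**Meeting the small sets.** Start with $I=I_0$, and process the small sets in non-decreasing order of $|R_U|$. At the turn of $U$, suppose that $I\cap U=\emptyset$ and at least half of $R_U$ has no neighbor in $I$. In that case, add a uniformly random such vertex to $I$. Otherwise do nothing. The set $I$ remains independent and disjoint from $e$.

Fix a small $U$. Let $\Xi$ be the sum of

$$L\,|\mathcal N(z)\cap R_U|\,/\,|R_U|$$

over all $z\notin U$ that were marked or were added at an earlier turn. If $I$ misses $U$ after the turn of $U$, then more than half of $R_U$ had a neighbor in $I$, so $\Xi>L/2$.

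By (10), each marking decision and each earlier turn contributes between 0 and 1 to $\Xi$. The marking decisions have total expected contribution at most $Lpd=L/100$.

At the turn of an earlier set $U_1$, each vertex of $R_{U_1}$ is added with conditional probability at most $2/|R_{U_1}|$. By Lemma 4(ii) and the processing order, at most $2g|R_U|$ edges join $R_{U_1}\setminus U$ to $R_U$. So this turn has conditional expected contribution at most $4gL/|R_{U_1}|$.

By (11), these deterministic bounds sum, with the marking, to at most $0.022L$. Apply $\exp(x)\le1+2x$ on $[0,1]$ to the contributions in order. We obtain $\mathbb E\exp(\Xi)\le\exp(0.044L)$, and hence

$$\Pr[\Xi>L/2]\le\exp(-L/3).$$

The probability of missing some small set is therefore at most $dm\exp(-L/3)$, which also tends to zero. For large $d$, the set $I$ meets every $U$ with positive probability. □

For $h\ge4$ we have $g^2=O_h(d^{2/h}\log d)$. Lemma 5 therefore gives

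$$r+1\ge\frac{dT}{8000\,g^2}=\Omega_h\!\left(\frac{T\,S^{1-2/h}}{\log S}\right),$$

which proves Theorem 3(b). □
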